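\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\X{\mathcal{X}}
\def\O{\mathcal{O}}
\def\Sz{\mathcal{S}}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{On Eigenvalues and Information Gain in Gaussian Process Bandits with Stationary Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider optimizing an unknown function from noisy evaluations with a Gaussian process (GP) model. The achievable regret is governed by the maximal information gain $\gamma_T$. Vakili, Khezeli and Picheny bounded $\gamma_T$ through the Mercer eigenvalues $\lambda_m$ of the kernel, assuming uniformly bounded eigenfunctions. Later work avoided this assumption by replacing eigenvalues with smoothness conditions. We show that, for stationary kernels, the eigenvalues alone suffice. For every continuous stationary kernel and every compact domain of positive volume, $\gamma_T$ lies within constant factors of $\frac12\sum_m\log(1+T\lambda_m/\tau)$, where $\tau$ is the noise variance. The upper constant does not depend on the kernel. If the spectral density is radially nonincreasing and the domain satisfies a cone condition, the ratio of the two quantities tends to one, whatever the rate of spectral decay. For this class we also compare $\gamma_T$ with an explicit integral of the spectral density, with a remainder that is uniform in the kernel. For Mat\'ern kernels with $\nu>\frac12$, this determines the order of the second term of $\gamma_T$ up to logarithmic factors.
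\end{abstract}

{\small\textbf{\textit{Keywords---}} Information gain, Mercer eigenvalues, stationary kernels, optimal design, regret bounds.}

\section{Introduction}

GP models are a standard tool for optimizing a function on a compact set $\X\subset\R^d$ from noisy evaluations. Since \citet{srinivas}, guarantees for this problem have been stated through the maximal information gain $\gamma_T$, the most that $T$ observations can reveal about the model. For objectives in a reproducing kernel Hilbert space (RKHS), GP-UCB and GP-TS have regret $\tilde\O(\gamma_T\sqrt T)$ \citep{chowdhury}, and elimination methods reach $\tilde\O(\sqrt{T\gamma_T})$ \citep{valko,li}.\footnote{A tilde hides factors polylogarithmic in $T$, and $a_T\sim b_T$ means $a_T/b_T\to1$.} \citet{ma} showed that the latter rate is nearly optimal for every nonconstant continuous kernel. To know the regret for a given kernel, one therefore has to evaluate $\gamma_T$.

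\subsection{Upper and Lower Bounds on $\gamma_T$}

Let $(\lambda_m,\phi_m)$ be the Mercer eigenpairs of a kernel bounded by $\bar k$. The main theorem of \citet{vakili} states that, if $|\phi_m(x)|\le\psi$ for all $m$ and $x$, then
\begin{equation}\label{eq:vkp}
\gamma_T\le\frac D2\log\Big(1+\frac{\bar kT}{\tau D}\Big)+\frac{\psi^2T}{2\tau}\sum_{m>D}\lambda_m\qquad\text{for all }D\ge1.
\end{equation}
The appeal of \eqref{eq:vkp} is that it turns any eigenvalue estimate into a regret bound \citep[see, e.g.,][]{lee}. Its hypothesis is the obstacle. As \citet{janz} point out, it has not been verified for the Mat\'ern or the squared exponential (SE) kernel.

Subsequent work went around the hypothesis. \citet{iwazaki25,iwazaki26} treated those two kernels with spherical harmonics. The strongest results we know of are those of \citet{janz}. They bound $\gamma_T$ whenever the kernel has low rank approximations with small error in the \emph{uniform} norm, and they construct such approximations from smoothness. For spectral densities of order $(1+\|\omega\|)^{-a}$ or $\exp(-c\|\omega\|^a)$ they obtain matching lower bounds. In particular, $\gamma_T=\Theta(T^{d/(2\nu+d)})$ for Mat\'ern-$\nu$ and $\gamma_T=\Theta((\log T)^{d+1}/(\log\log T)^d)$ for SE. These results give orders of growth with kernel-dependent constants. They do not say whether the eigenvalues alone control $\gamma_T$.

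\subsection{Contribution}

We prove that they do, for all stationary kernels. Let $\Gamma_T=\frac12\sum_m\log(1+T\lambda_m/\tau)$, with eigenvalues taken under the uniform distribution on $\X$.

Theorem~\ref{thm:main} shows that $(1-o(1))\Gamma_T\le\gamma_T\le A\Gamma_T$, where $A$ depends only on $\X$ and may be taken to be $2^d$ on a box. It needs no bound on the eigenfunctions, no smoothness, and no spectral density. For stationary kernels it removes $\psi$ from \eqref{eq:vkp} and makes the bound two-sided. The bound holds for all stationary kernels with another reference measure in place of the uniform one if and only if that measure is not singular.

Theorem~\ref{thm:one} shows that $\gamma_T\sim\Gamma_T$ when the spectral density is radially nonincreasing and $\X$ satisfies a cone condition. The conclusion extends to every continuous radial kernel that is positive definite in all dimensions. Theorem~\ref{thm:szego} compares $\gamma_T$ with an explicit integral $\Sz_T$ of the spectral density and bounds the excess by a boundary term. Table~\ref{tab} summarizes these results, and Proposition~\ref{prop:sharp} shows what fails without their hypotheses.

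\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Stationary kernel & Earlier bound on $\gamma_T$ & This paper\\
\midrule
Any continuous kernel & \eqref{eq:vkp}, if $\psi<\infty$ & $\Theta(\Gamma_T)$\\[2pt]
Polynomial eigendecay & $\tilde\O(T^{1/\beta_p})$, if $\psi<\infty$ & $\O(T^{1/\beta_p})$, and a converse\\[2pt]
Exponential eigendecay & $\O(\log^{1+1/\beta_e}T)$, if $\psi<\infty$ & $\O(\log^{1+1/\beta_e}T)$, and a converse\\[2pt]
Radially nonincreasing density & order, in three regimes & $(1+o(1))\Gamma_T$\\[2pt]
Mat\'ern-$\nu$, $\nu>\frac12$ & $\Theta(T^{\frac d{2\nu+d}})$ & $\Sz_T+\tilde\Theta(T^{\frac{d-1}{2\nu+d}})$\\
\bottomrule
\end{tabular}
\caption{The first three earlier bounds are from \citet{vakili} and the last two from \citet{janz}. The last column makes no assumption on the eigenfunctions.}\label{tab}
\end{table}

\subsection{Other Related Work}

\citet{seeger} bounded the \emph{expected} information gain of independent random inputs by $\Gamma_T$. Our results concern the worst case over inputs. Comparisons between the spectrum of a truncated convolution operator and its symbol, such as that between $\Gamma_T$ and $\Sz_T$, belong to Szeg\H{o} theory \citep{kac,widom63,widom64}. Boundary terms are studied by \citet{landau} and recently by \citet{kulikov}, among others. In those works the sampling measure is fixed, whereas Theorem~\ref{thm:szego} must hold for all designs at once.

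Several of our tools are borrowed. Averaging a design over symmetries is a classical device \citep{kiefer}. We apply it to translations, which do not preserve $\X$, and control the resulting enlargement of the domain. The trace inequalities are of Peierls--Berezin type \citep{berezin}. The lower bound in Theorem~\ref{thm:main} is an exchange argument in the style of \citet{fedorov} and \citet{madan}. \citet{neumayer} use D-optimal designs for uniform approximation, as does our Corollary~\ref{cor:proj}. Lemma~\ref{lem:domain} combines the concavity of entropy along intervals \citep{robinson} with Gagliardo's decomposition of domains \citep[Chapter IV]{adams}. The last step in the proof of Theorem~\ref{thm:szego} follows the rank-plus-trace method of \citet{vakili} and \citet{janz}.

Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:bounds} states the bounds on $\gamma_T$, and Section~\ref{sec:regret} applies them to regret. The appendices contain the proofs for Section~\ref{sec:bounds}.

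\section{Problem Formulation and Preliminaries}\label{sec:prelim}

We write $|U|$ for Lebesgue measure, $U\pm V=\{u\pm v:u\in U,v\in V\}$, and $\B(x,r)$ for a closed Euclidean ball. Throughout, $\X\subset\R^d$ is compact and $|\X|>0$.

\subsection{The Sequential Optimization Problem}

In round $i$, a learner chooses $x_i\in\X$ and observes $f(x_i)$ plus independent noise. Its regret is $\sum_{i\le T}(\max_\X f-f(x_i))$. We denote by $R_T^*$ the minimax expected regret over functions of norm at most $B$ in the RKHS of a kernel $k$.

\subsection{Gaussian Processes and the Information Gain}

For a GP model with covariance $k$ and noise variance $\tau>0$, the maximal information gain is
\[
\gamma_T=\max_{x_1,\dots,x_T\in\X}\ \frac12\log\det\Big(I+\frac1\tau[k(x_i,x_j)]_{i,j\le T}\Big).
\]
Given a Borel probability measure $\mu$ on $\X$, let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of the integral operator of $k$ on $L^2(\mu)$, and put
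\[
\Gamma_T(\mu)=\frac12\sum_{m\ge1}\log\Big(1+\frac{T\lambda_m}\tau\Big),\qquad \delta_D=\sum_{m>D}\lambda_m.
\]
We write $\Gamma_T$ when $\mu$ is uniform on $\X$.

\subsection{Regularity Assumptions}

The main theorem uses only the following assumption.

\begin{assumption}\label{a:stat}
$k(x,x')=\kappa(x-x')$ for a real, continuous, positive semidefinite function $\kappa$ on $\R^d$ with $\bar k=\kappa(0)>0$.
\end{assumption}

The finer results use a condition on the kernel and one on the domain.

\begin{assumption}\label{a:rad}
In addition, $\kappa(z)=\int e^{2\pi i\omega\cdot z}s(\omega)\,d\omega$, where $s\ge0$ is a nonincreasing function of $\|\omega\|$.
\end{assumption}

This holds for all mixtures of SE kernels over the length scale. Examples are the Mat\'ern, rational quadratic and powered exponential kernels.

\begin{definition}
$\X$ is \emph{regular} if $\X=\bigcup_{j=1}^J(U_j+P_j)$, where each $U_j$ is nonempty and compact, and each $P_j$ is a closed parallelepiped with nonempty interior centered at the origin.
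\end{definition}

A compact set satisfying the interior cone condition is regular. Indeed, there are finitely many parallelepipeds $P_j$ with a vertex at $0$ such that every cone at $0$ of the given height and aperture contains one of them. Take $U_j=\{x:x+P_j\subset\X\}$, discard empty sets, and recenter. Thus convex bodies and closures of bounded Lipschitz domains are regular.

\section{Upper and Lower Bounds on the Information Gain}\label{sec:bounds}

\subsection{Analysis of the Information Gain}

\begin{theorem}[Bounding $\gamma_T$]\label{thm:main}
Let $\mu$ be a Borel probability measure on $\X$ that is not singular with respect to Lebesgue measure. There is $A=A(\X,\mu)\ge1$ such that, for every kernel satisfying Assumption~\ref{a:stat}, every $T\ge1$ and every $\tau>0$,
\[
e^{-2\gamma_T/T}\,\Gamma_T(\mu)\ \le\ \gamma_T\ \le\ A\,\Gamma_T(\mu).
\]
For uniform $\mu$ one may take $A=|\X+\X-\X|/|\X|$, and $A=2^d$ if $\X$ is a box. The factor $e^{-2\gamma_T/T}$ is at least $(1+\bar k/\tau)^{-1}$ and tends to $1$ as $T\to\infty$.
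\end{theorem}

Apply Jensen's inequality to the first $D$ terms of $\Gamma_T(\mu)$ and $\log(1+y)\le y$ to the rest. This gives
\begin{equation}\label{eq:nopsi}
\gamma_T\le A\Big[\frac D2\log\Big(1+\frac{\bar kT}{\tau D}\Big)+\frac{T\delta_D}{2\tau}\Big],
\end{equation}
a version of \eqref{eq:vkp} in which the eigenfunctions do not appear.

\emph{Proof Sketch.} The information gain is a concave function of the sampling measure, and stationarity makes it translation invariant. Averaging a design over translations can therefore only increase it. The average has a bounded density on a larger set. We cover that set by translates of a set on which $\mu$ dominates a multiple of Lebesgue measure. For the lower bound, an optimal design cannot be improved by moving one point. This controls its posterior variance everywhere, and concavity then bounds the advantage of any continuous design. See Appendix~\ref{app:main}.

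\subsection{Conditions on the Eigendecay of the GP Kernel}

For stationary kernels, the two decay profiles considered by \citet{vakili} are equivalent to growth conditions on $\gamma_T$.

\begin{corollary}\label{cor:decay}
In the setting of Theorem~\ref{thm:main}, fix $k$ and $\tau$.
\begin{enumerate}
\item For $\beta_p>1$, we have $\gamma_T=\O(T^{1/\beta_p})$ if and only if $\lambda_m=\O(m^{-\beta_p})$.
\item For $\beta_e>0$, we have $\gamma_T=\O(\log^{1+1/\beta_e}T)$ if and only if $\lambda_m=\O(\exp(-cm^{\beta_e}))$ for some $c>0$.
\end{enumerate}
\end{corollary}

The uniform approximation property assumed by \citet{janz} also follows from the eigenvalues.

\begin{corollary}\label{cor:proj}
In the setting of Theorem~\ref{thm:main}, let $D\ge1$ and $\delta_D>0$. Then $k=k_P+k_O$ for positive semidefinite kernels such that $k_P$ has rank at most $\lceil4AD\rceil$ and $\max_{x\in\X}k_O(x,x)\le5A\delta_D$.
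\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

\subsection{Exact Asymptotics for Radial Kernels}

Let $L=\log(e+\bar kT/(\tau|\X|))$.

\begin{theorem}[The Constant Is Asymptotically One]\label{thm:one}
Let $\X$ be regular. There is $C=C(\X)$ such that, for all kernels satisfying Assumption~\ref{a:rad} and all $T,\tau$,
\[
e^{-2\gamma_T/T}\le\frac{\gamma_T}{\Gamma_T}\le1+C\Big(\frac{L^d}{\Gamma_T}\Big)^{\frac1{2d}}.
\]
For each such kernel and fixed $\tau$, we have $\gamma_T\sim\Gamma_T$. This equivalence also holds for every nonzero continuous function of $\|x-x'\|$ that is positive semidefinite in all dimensions.
\end{theorem}

Thus uniform allocation is asymptotically optimal throughout this class. Next we replace the eigenvalues by the integral
\[
\Sz_T=\frac{|\X|}2\int_{\R^d}\log\Big(1+\frac{T\,s(\omega)}{\tau|\X|}\Big)d\omega .
\]

\begin{theorem}[An Explicit Formula]\label{thm:szego}
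Let $\X$ be regular. There is $C=C(\X)$ such that, for all kernels satisfying Assumption~\ref{a:rad} and all $T,\tau$,
\[
e^{-2\gamma_T/T}\Sz_T\le\gamma_T\le\Sz_T+C\,\Sz_T^{1-\frac1d}L^{1+\frac1d}\log\Big(e+\frac{\Sz_T}{L^{d+1}}\Big)+CL^{d+1}.
\]
In particular, for fixed $k$ and $\tau$, we have $\gamma_T\sim\Sz_T$ whenever $\log(1/s(\omega))=o(\|\omega\|)$ as $\|\omega\|\to\infty$.
\end{theorem}

\emph{Proof Sketch.} By concavity, one reference design bounds the information gain of all designs, provided that its posterior variance is nearly constant on $\X$. We approximate the Wiener filter by a compactly supported one. This shows that the posterior variance depends little on distant observations. For Theorem~\ref{thm:one}, the reference design is uniform on a small neighborhood of $\X$. For Theorem~\ref{thm:szego}, its density increases toward the boundary, by enough to compensate for the observations missing outside. See Appendices~\ref{app:one} and~\ref{app:szego}.

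The exponent $1-1/d$ in the remainder cannot be lowered.

\begin{corollary}\label{cor:matern}
Fix a regular $\X$, a noise variance $\tau$, and a Mat\'ern-$\nu$ kernel with $\nu>\frac12$. There are $c_1,c_2>0$ such that, for all large $T$,
\[
c_1T^{\frac{d-1}{2\nu+d}}\le\gamma_T-\Sz_T\le c_2T^{\frac{d-1}{2\nu+d}}\log^{2+\frac1d}T.
\]
\end{corollary}

\begin{remark}
Theorem~\ref{thm:one} also applies where $\Sz_T$ gives the wrong constant. Take the rational quadratic kernel $\kappa(z)=(1+z^2/l^2)^{-1}$ on $[-1,1]$, for which $s(\omega)=\pi le^{-2\pi l|\omega|}$. \citet{widom64} showed that $\log(1/\lambda_m)\sim m\pi\mathbf K(\operatorname{sech}\frac\pi l)/\mathbf K(\tanh\frac\pi l)$, where $\mathbf K$ is the complete elliptic integral of the first kind as a function of the modulus. Hence
\[
\gamma_T\sim\frac{\mathbf K(\tanh(\pi/l))}{4\pi\,\mathbf K(\operatorname{sech}(\pi/l))}\log^2T,\qquad\text{whereas}\qquad\Sz_T\sim\frac{\log^2T}{2\pi l}.
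\]
For large $l$ the first constant is of order $1/\log l$. So the remainder in Theorem~\ref{thm:szego} can be of order $L^{d+1}$.
\end{remark}

\subsection{Necessity of the Assumptions}

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[(a)] There is a continuous nonstationary kernel on $[0,1]$ with $\lambda_m\le e^{-m}$ under the uniform measure and $\gamma_T=\Omega(T/\log T)$.
\item[(b)] If $\mu$ is singular, then $\Gamma_T(\mu)=o(\gamma_T)$ for every Mat\'ern kernel.
\item[(c)] For the uniform measure on $[0,1]^d$, any valid constant $A$ is at least $1.06^d\log2$.
\item[(d)] There is a kernel satisfying Assumption~\ref{a:stat} with $\liminf\gamma_T/\Gamma_T>1$ on $[0,1]$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:sharp}.

\section{The Resulting Regret Bounds}\label{sec:regret}

Let $\X=[0,1]^d$, let $\bar k\le1$, and let the noise be Gaussian with variance $\tau B^2$. We use two known results. For every nonconstant continuous kernel, $R_T^*=\Omega(\sqrt{T\gamma_T/\log T})$, and $R_T^*=\Omega(\sqrt{T\gamma_T})$ if $\gamma_T=\Theta(T^a)$ for some $a>0$ \citep{ma}. On a finite domain of size polynomial in $T$, regret $\tilde\O(\sqrt{T\gamma_T})$ is achievable \citep{valko,li}.

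Now let $k$ be nonconstant and satisfy Assumption~\ref{a:stat}, with $\kappa$ H\"older continuous at $0$. Since $|f(x)-f(x')|^2\le2B^2(\bar k-\kappa(x-x'))$, restricting the learner to a grid of polynomial size costs $\O(1)$ regret. Theorem~\ref{thm:main} then gives
\[
R_T^*=\tilde\Theta\Big(\sqrt{T\textstyle\sum_m\log(1+T\lambda_m/\tau)}\Big).
\]
If $\lambda_m=\Theta(m^{-\beta_p})$, the lower bound is $\Omega(T^{(\beta_p+1)/(2\beta_p)})$. If $\log(1/\lambda_m)=\Theta(m^{\beta_e})$, it is $\Omega(\sqrt T\log^{1/(2\beta_e)}T)$. Moreover, by \eqref{eq:nopsi}, the regret rates that \citet{vakili} derive from eigendecay hold for stationary kernels without their assumption on the eigenfunctions.

\section{Conclusion}

For stationary kernels, the Mercer eigenvalues determine the maximal information gain up to a factor that does not depend on the shape of the kernel. For radially nonincreasing spectral densities on regular domains, they determine it to first order. We have not found the best constant $A$ on the cube, which lies between $1.06^d\log2$ and $2^d$. We also leave open the logarithmic gap in Corollary~\ref{cor:matern}.

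\appendix

\section{(Proof of Theorem~\ref{thm:main})}\label{app:main}

Let $H$ be the RKHS of $k$ on $\R^d$, and let $k_x=k(\cdot,x)$. A \emph{design} is a finite Borel measure $\xi$ with bounded support, and $\|\xi\|$ is its mass. We identify a density $\rho$ with the measure $\rho\,dx$. Let $J_\xi:H\to L^2(\xi)$ be the restriction map. The operator $\Sigma_\xi=J_\xi^*J_\xi=\int k_x\otimes k_x\,d\xi(x)$ and the integral operator $K_\xi=J_\xi J_\xi^*$ have the same nonzero eigenvalues, and both have trace $\bar k\|\xi\|$.

Call $\varphi$ \emph{admissible} if it is concave and nondecreasing on $[0,\infty)$, with $0\le\varphi(y)\le y$. Define
\[
F_\varphi(\xi)=\tr\varphi(\Sigma_\xi)=\tr\varphi(K_\xi),\qquad\sigma^2_\xi(x)=\langle k_x,(I+\Sigma_\xi)^{-1}k_x\rangle.
\]
We use two choices of $\varphi$: the function $q(y)=y/(1+y)$, and $\log(1+y)$, for which we write simply $F$. Thus
\[
2\gamma_T=\max_{x_1,\dots,x_T\in\X}F\Big(\tau^{-1}\sum_i\delta_{x_i}\Big),\qquad2\Gamma_T(\mu)=F(T\mu/\tau).
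\]

\begin{lemma}\label{lem:basic}
Let $\varphi$ be admissible and let $\xi,\zeta$ be designs.
\begin{enumerate}
\item[(a)] $F_\varphi$ is translation invariant and nondecreasing. Its value at a mixture of designs is at least the mixture of its values.
\item[(b)] For a Borel set $U$, we have $\tr(1_U\varphi(K_\xi))\le F_\varphi(1_U\xi)$, where $1_U$ acts by multiplication.
\item[(c)] $\sigma_\xi^2$ is at most $\bar k$ and is nonincreasing in $\xi$. Also $F_q(\xi)=\int\sigma_\xi^2\,d\xi$, and
\begin{equation}\label{eq:tangent}
F(\xi)-F(\zeta)=\int_0^1\!\!\int\sigma^2_{\zeta+y(\xi-\zeta)}\,d(\xi-\zeta)\,dy\le\int\sigma_\zeta^2\,d(\xi-\zeta).
\end{equation}
\item[(d)] For $f\in H$ and $h\in L^2(\xi)$,
\[
2f(x)-\|f\|_H^2-\int f^2d\xi\ \le\ \sigma_\xi^2(x)\ \le\ \|k_x-J_\xi^*h\|_H^2+\int h^2d\xi.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For a positive operator $\Sigma$ and a unit vector $e$, Jensen's inequality gives $\langle e,\varphi(\Sigma)e\rangle\le\varphi(\langle e,\Sigma e\rangle)$, with equality for eigenvectors. Hence
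\[
F_\varphi(\xi)=\min_{(e_j)}\sum_j\varphi\Big(\int e_j^2\,d\xi\Big),
\]
where the minimum is over orthonormal bases of $H$. Each sum is nondecreasing and concave in $\xi$. Translating $\xi$ replaces $K_\xi$ by a unitarily equivalent operator. This proves (a). For (b), apply the same Jensen inequality to $K_\xi$, and sum over an orthonormal basis of $L^2(1_U\xi)$ that diagonalizes the compression $1_UK_\xi1_U=K_{1_U\xi}$.

In (c), the first claims follow from the definitions and the fact that inversion reverses the order of positive operators. The identity in \eqref{eq:tangent} is the formula for the derivative of $\log\det$, and the inequality is concavity.

In (d), the left side is maximized by $f=(I+\Sigma_\xi)^{-1}k_x$, with value $\sigma_\xi^2(x)$. It never exceeds the right side, because $2f(x)=2\langle f,k_x-J_\xi^*h\rangle+2\langle J_\xi f,h\rangle$.
\end{proof}

\paragraph{Upper bound.} We prove that, for every admissible $\varphi$ and every design $\xi$ on $\X$ of mass $n$,
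\begin{equation}\label{eq:compare}
F_\varphi(\xi)\le A\,F_\varphi(n\mu).
\end{equation}
Since $\mu$ is not singular, there are $c>0$ and a compact $V\subset\X$ with $|V|>0$ and $\mu\ge c1_V$. Fix a compact set $Z$ with $|Z|=1/c$, and let $Y=\X+Z$. The average of the translates of $\xi$ by a uniform element of $Z$ has density $c\,\xi(y-Z)\le cn1_Y(y)$. By Lemma~\ref{lem:basic}(a),
\[
F_\varphi(\xi)\le F_\varphi(cn1_Y).
\]
Expanding in eigenfunctions shows that $\eta(U)=\tr(1_U\varphi(K_{cn1_Y}))$ is a measure on $Y$ of mass $F_\varphi(cn1_Y)$. By Lemma~\ref{lem:basic}(b) and (a), for every $z$,
\[
\eta(V+z)\le F_\varphi(cn1_{(V+z)\cap Y})\le F_\varphi(cn1_V)\le F_\varphi(n\mu).
\]
The left side vanishes unless $z\in Y-V$. Therefore
\[
|V|\,\eta(Y)=\int\eta(V+z)\,dz\le|Y-V|\,F_\varphi(n\mu).
\]
This is \eqref{eq:compare} with $A=|\X+Z-V|/|V|$. For uniform $\mu$, take $Z=V=\X$. If $\X$ is a box, then $Y$ is covered by $2^d$ translates of $\X$, so $\eta(Y)\le2^dF_\varphi(n\mu)$.

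\paragraph{Lower bound.} Here $\mu$ may be any probability measure on $\X$. Let $x_1,\dots,x_T$ attain $\gamma_T$, and put
\[
\zeta=\tau^{-1}\sum_i\delta_{x_i},\qquad\zeta_i=\zeta-\tau^{-1}\delta_{x_i},\qquad a_i=\sigma^2_{\zeta_i}(x_i)/\tau,\qquad a=\max_\X\sigma_\zeta^2/\tau.
\]
Adding $\tau^{-1}\delta_x$ to a design $\xi$ increases $F$ by $\log(1+\sigma^2_\xi(x)/\tau)$. Optimality therefore gives $a_i=\max_\X\sigma^2_{\zeta_i}/\tau\ge a$. Adding the points one at a time gives $2\gamma_T\ge\sum_i\log(1+a_i)$. The Sherman--Morrison formula gives $\sigma^2_\zeta(x_i)/\tau=q(a_i)$. Thus
\begin{equation}\label{eq:exchange}
2\gamma_T\ge T\log(1+a)\ge Tq(a),\qquad F_q(\zeta)\ge Tq(a).
\end{equation}
By \eqref{eq:tangent} and $a-q(a)=aq(a)$,
\[
2\Gamma_T(\mu)\le2\gamma_T+Ta-Tq(a)\le2\gamma_T(1+a)\le2\gamma_Te^{2\gamma_T/T}.
\]
Finally, $2\gamma_T\le T\log(1+\bar k/\tau)$ by Hadamard's inequality. Also $\gamma_T/T\le A\Gamma_T/T\to0$ by dominated convergence, since $\sum_m\lambda_m=\bar k$.\qed

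\section{(Proofs of Corollaries~\ref{cor:decay} and~\ref{cor:proj})}\label{app:cor}

\paragraph{Corollary~\ref{cor:decay}.} If $\lambda_m\le C_pm^{-\beta_p}$, then
\[
2\Gamma_T(\mu)\le\int_0^\infty\log\Big(1+\frac{C_pT}{\tau y^{\beta_p}}\Big)dy=\frac{\pi}{\sin(\pi/\beta_p)}\Big(\frac{C_pT}\tau\Big)^{1/\beta_p}.
\]
In the exponential case, $\delta_D=\O(\exp(-cD^{\beta_e}/2))$, and we use \eqref{eq:nopsi} with $D=\lceil(2c^{-1}\log T)^{1/\beta_e}\rceil$.

For the converses, Theorem~\ref{thm:main} gives $m\log(1+T\lambda_m/\tau)\le2(1+\bar k/\tau)\gamma_T$. We may assume that all $\lambda_m$ are positive. In the first case, $T=\lceil\tau/\lambda_m\rceil$ yields $m=\O(\lambda_m^{-1/\beta_p})$. In the second, $T=\lceil\tau/\lambda_m^2\rceil$ yields $m=\O(\log^{1/\beta_e}(1/\lambda_m))$.\qed

\paragraph{Corollary~\ref{cor:proj}.} Choose $T=\lceil4AD\rceil$ and $\tau=T\delta_D/D\le5A\delta_D$, and let $\zeta$ and $a$ be as in Appendix~\ref{app:main}. By \eqref{eq:exchange} and \eqref{eq:compare},
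\[
Tq(a)\le F_q(\zeta)\le A(D+T\delta_D/\tau)=2AD\le T/2,
\]
so $a\le1$. Let $\Pi$ be the orthogonal projection onto the span of $k_{x_1},\dots,k_{x_T}$, and put $k_P(x,x')=\langle k_x,\Pi k_{x'}\rangle$. Since $I-\Pi\preceq(I+\Sigma_\zeta)^{-1}$, we get $k_O(x,x)\le\sigma_\zeta^2(x)\le\tau$ on $\X$.\qed

\section{(Proof of Theorem~\ref{thm:one})}\label{app:one}

Dividing $k$ and $\tau$ by $\bar k$, we assume $\bar k=\int s=1$. Put $t=T/(\tau|\X|)$, so that $L=\log(e+t)$ and $2\Gamma_T=F(t1_\X)$. From now on, $C$ denotes constants that depend only on $\X$, including its dimension. Let $\X_r=\X+\B(0,r)$.

\begin{lemma}\label{lem:domain}
Let $\X$ be regular. Then $F(t1_{\X_r})\le(1+Cr)F(t1_\X)$ for $0<r\le1$. Moreover, $|\{x:\dist(x,\partial\X)\le r\}|\le Cr$ for $0<r\le1+\sqrt d$.
\end{lemma}

\begin{proof}
For compact $U$, let $\Phi(U)$ be either $F(t1_U)$ or $|U|$. Then $\Phi$ is nonnegative, monotone, translation invariant, and submodular:
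\[
\Phi(U\cup V)+\Phi(U\cap V)\le\Phi(U)+\Phi(V).
\]
For $F$, submodularity follows from the identity in \eqref{eq:tangent} and the monotonicity of $\sigma^2_\xi$.

Fix a vector $e$ and let $h(y)=\Phi(U+[0,y]e)$. For $0\le\epsilon\le y$, consider $U+[0,y]e$ and its translate by $\epsilon e$. Their union is $U+[0,y+\epsilon]e$, and their intersection contains $U+[\epsilon,y]e$. Hence $h(y+\epsilon)+h(y-\epsilon)\le2h(y)$. Being monotone and midpoint concave, $h$ is concave on $(0,\infty)$. As $h\ge0$, it follows that $h(\alpha y)\le\alpha h(y)$ for $\alpha\ge1$. Applying this to the $d$ edge directions of a parallelepiped $P$ in turn gives $\Phi(U+\alpha P)\le\alpha^d\Phi(U+P)$.

Let $\X^\alpha=\bigcup_j(U_j+\alpha P_j)$. For $0<\alpha\le\alpha'$, enlarge one piece at a time and use submodularity:
\[
\Phi(\X^{\alpha'})-\Phi(\X^\alpha)\le\sum_j\big[\Phi(U_j+\alpha'P_j)-\Phi(U_j+\alpha P_j)\big]\le J\big((\alpha'/\alpha)^d-1\big)\Phi(\X^\alpha).
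\]
Choose $c>0$ with $\B(0,c)\subset P_j$ for all $j$. Then $\X_r\subset\X^{1+r/c}$, which proves the first claim. For $r\le c/2$, we have $\{\dist(\cdot,\partial\X)<r\}\subset\X^{1+r/c}\setminus\X^{1-r/c}$. This proves the second claim for small $r$, and the remaining values are covered by enlarging $C$.
\end{proof}

For $u>0$, define
\[
q_u=\frac{us}{1+us},\qquad N(u)=\int q_u\,d\omega,\qquad W(u)=\Big(\int q_u^2\,d\omega\Big)^{1/d},
\]
and let $\check q_u$ be the inverse Fourier transform of $q_u$, which is real and even. We abbreviate $N=N(t)$ and $W=W(t)$, and put
\[
S=\int\log(1+ts)\,d\omega=\int_0^tN(u)\frac{du}u,\qquad\text{so that }2\Sz_T=|\X|S.
\]

\begin{lemma}\label{lem:var}
There is $c_d\ge1$, depending only on $d$, such that the following holds under Assumption~\ref{a:rad}. Let $\rho$ be a bounded density with bounded support, and let $0<u\le t$.
\begin{enumerate}
\item[(a)] For every $x$, we have $u\sigma_\rho^2(x)\ge N(u)+\int(1-\rho(y)/u)\,\check q_u(y-x)^2\,dy$.
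\item[(b)] If $\rho\ge\theta u$ on $\B(x,r)$ for some $\theta\ge1$ and $r>0$, then, with $b=c_dL/r$,
\[
u\sigma_\rho^2(x)\le N(u)+\frac{(W(u)+b)^d}\theta-W(u)^d+\frac ut.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $f(y)=\check q_u(y-x)/u$ lies in $H$, with $\|f\|_H^2=\int s/(1+us)^2$. By Plancherel's theorem, $\|f\|_H^2+u\int f^2=N(u)/u=f(x)$. Insert $f$ in Lemma~\ref{lem:basic}(d).

(b) We may assume $\rho=\theta u1_{\B(x,r)}$. Let $g\in L^2$ be real, even and supported in $\B(0,r)$. Lemma~\ref{lem:basic}(d), with $h(y)=g(y-x)/(\theta u)$, gives
\begin{equation}\label{eq:filter}
u\sigma_\rho^2(x)\le\int us\,(1-\hat g)^2+\frac1\theta\int\hat g^2.
\end{equation}

To construct $g$, let $n=\lceil\log_2(6de^L)\rceil$ and $\ell=r/(n\sqrt d)$. Let $\chi$ be the probability density proportional to $\prod_{i\le d}(\sin(\pi\ell\omega_i)/(\pi\ell\omega_i))^{2n}$. Its inverse Fourier transform is supported in $[-n\ell,n\ell]^d\subset\B(0,r)$. The integral of $(\sin y/y)^{2n}$ is at least $2^{1-n}$ over $|y|\le1$, and at most $4^{1-n}$ over $|y|>2$. So, with $a=2nd/(\pi r)$, the mass of $\chi$ outside $\B(0,a)$ is at most $d2^{1-n}\le\epsilon:=e^{-L}/3$. Choose $c_d$ so that $|\B(0,a)|^{1/d}\le b$.

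Put $q^*(\omega)=\sup_{\B(\omega,a)}q_u$. Each set $\{q_u^2>y\}$ is a ball or is empty, and $\{(q^*)^2>y\}=\{q_u^2>y\}+\B(0,a)$. The layer cake formula and Minkowski's inequality in $L^d(0,1)$ give
\[
\int(q^*)^2\le\int_0^1\big(|\{q_u^2>y\}|^{1/d}+b\big)^d\,dy\le(W(u)+b)^d.
\]
Define $g$ by $\hat g=\chi*q^*$. Then $g$ is real, even and supported in $\B(0,r)$. By Young's inequality, $\int\hat g^2\le(W(u)+b)^d$.

Since $q^*\ge q_u(\omega)$ on $\B(\omega,a)$, we have $(1-\epsilon)q_u\le\hat g\le1$. Hence $(1-\hat g)^2\le(1-q_u)^2+3\epsilon$. As $us(1-q_u)^2=q_u-q_u^2$, the first integral in \eqref{eq:filter} is at most $N(u)-W(u)^d+3\epsilon u$. Finally, $3\epsilon u\le u/t$.
\end{proof}

By \eqref{eq:tangent}, $F(t1_\X)=\int_0^t\int_\X\sigma^2_{u1_\X}\,dx\,du$. So Lemma~\ref{lem:var}(a) gives, without any regularity of $\X$,
\begin{equation}\label{eq:szlow}
2\Gamma_T\ge|\X|S+\int_0^t\!\int_\X\int_{\R^d\setminus\X}\check q_u(y-x)^2\,dy\,dx\,\frac{du}u\ge2\Sz_T.
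\end{equation}

\paragraph{The inequality.} The lower bound is part of Theorem~\ref{thm:main}. So is the upper bound when $\Gamma_T<L^d$. Otherwise, let $r=(L^d/\Gamma_T)^{1/(2d)}\le1$ and $\rho=t1_{\X_r}$. By Lemma~\ref{lem:var}, $t\sigma_\rho^2\ge N$ everywhere, and $t\sigma_\rho^2\le N+(W+b)^d-W^d+1$ on $\X$. Here $b=c_dL/r=c_dr\Gamma_T^{1/d}$. Applying \eqref{eq:tangent} with $\zeta=\rho$, and then Lemma~\ref{lem:domain}, we obtain
\[
2\gamma_T\le2(1+Cr)\Gamma_T+|\X|\big((W+b)^d-W^d+1\big).
\]
By \eqref{eq:szlow}, $W^d\le N\le S\le C\Gamma_T$. Also $r\Gamma_T\ge1$. The last term is therefore at most $Cr\Gamma_T$, as required.

\paragraph{The limit.} It remains to show that $\Gamma_T/L^d\to\infty$ for each fixed kernel. In this paragraph, constants may depend on $k$ and $\tau$. Choose $a,c,\ell>0$ such that $s\ge c$ on $[0,a]^d$, the set $\X$ contains a cube of side $\ell$, and $a\ell\le\frac12$. In that cube take a grid of $n^d$ points with spacing $\ell/n$, where $n\ge2$. Its Gram matrix dominates $c$ times the $d$-th tensor power of the Hermitian form
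\[
p\mapsto\int_0^a|p(e^{2\pi i\omega\ell/n})|^2d\omega
\]
on polynomials $p(z)=\sum_{j<n}p_jz^j$.

For $\omega\in[0,a/n]$, the points $z_j=\exp(2\pi i(\omega+ja/n)\ell/n)$, $0\le j<n$, are at least $4a\ell/n^2$ apart. Lagrange interpolation gives
\[
\sum_j|p_j|^2\le\max_{|z|=1}|p(z)|^2\le n\Big(\frac{n^2}{2a\ell}\Big)^{2n}\sum_j|p(z_j)|^2.
\]
Integrating over $\omega\in[0,a/n]$ bounds the least eigenvalue of the form below by $e^{-\O(n\log n)}$. So, under the uniform measure $\mu_n$ on the grid, there are $n^d$ eigenvalues of size at least $e^{-c'n\log n}$, for some $c'\ge1$. For $n=\lfloor\log T/(2c'\log\log T)\rfloor$ and large $T$, they are all at least $T^{-1/2}$. By \eqref{eq:compare},
\[
\Gamma_T\ge\Gamma_T(\mu_n)/A=\Omega\big((\log T)^{d+1}/(\log\log T)^d\big).
\]
Hence $\gamma_T\sim\Gamma_T$.

Finally, by \citet{schoenberg}, a continuous radial function that is positive semidefinite in all dimensions is a mixture of the functions $e^{-y\|z\|^2}$, $y\ge0$. It is thus a constant $c_0\ge0$ plus a kernel that is zero or satisfies Assumption~\ref{a:rad}. For a constant kernel, $\gamma_T=\Gamma_T$. Otherwise, adding $c_0$ is a positive rank one perturbation of each $K_\xi$. It increases $\gamma_T$ and $\Gamma_T$ by at most $\frac12\log(1+c_0T/\tau)=o(\Gamma_T)$.\qed

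\section{(Proofs of Theorem~\ref{thm:szego} and Corollary~\ref{cor:matern})}\label{app:szego}

We keep the notation of Appendix~\ref{app:one}. The lower bound in Theorem~\ref{thm:szego} follows from \eqref{eq:szlow} and Theorem~\ref{thm:main}. For the upper bound, put
\[
G=S-N=\int_0^tW(u)^d\frac{du}u,\quad M=\max\{L,(G/L)^{1/d}\},\quad r_0=\frac LM,\quad E=L^2M^{d-1}\log\frac e{r_0}.
\]
We will show that every design $\xi$ on $\X$ of mass $t|\X|$ satisfies
\begin{equation}\label{eq:goal}
F(\xi)\le|\X|S+CE.
\end{equation}
If $M=L$, then $E=L^{d+1}$. Otherwise $M\le(S/L)^{1/d}$. In both cases \eqref{eq:goal} gives the stated inequality.

We have $W^d\le2G$, because $-\log(1-y)-y\ge y^2/2$ on $[0,1)$. We also have $G\le1+LW^d$, because $W(u)^d\le\min\{u,W^d\}$ for $u\le t$. Consequently,
\begin{equation}\label{eq:scales}
W^d\le2G\le2LM^d,\qquad M\le W+L,\qquad Gr_0\log(e/r_0)\le E.
\end{equation}

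\paragraph{The reference design.} Let $Y=\X_{r_0}$, and define
\[
r(x)=\min\big\{1,\max\{r_0,\dist(x,\R^d\setminus\X)\}\big\},\qquad\theta(x)=\Big(1+\frac{3c_dr_0}{r(x)}\Big)^d,\qquad\rho=t\theta1_Y.
\]
The function $r$ is $1$-Lipschitz, and $1\le\theta\le1+Cr_0/r\le C$. By Lemma~\ref{lem:domain}, $|\{x\in Y:r(x)\le y\}|\le Cy$ for $y\le1$. Hence
\begin{equation}\label{eq:mass}
\int_Y\frac{dx}{r(x)}\le C\log\frac e{r_0},\qquad|Y\setminus\X|+\int_Y(\theta-1)\le Cr_0\log\frac e{r_0}.
\end{equation}
By \eqref{eq:tangent}, $F(\xi)\le\int\sigma_\rho^2\,d\xi-\int\sigma_\rho^2\,d\rho+F(\rho)$. We bound the three terms in turn.

\paragraph{First term.} Let $x\in\X$ and $b=2c_dL/r(x)$. The ball $\B(x,r(x)/2)$ lies in $Y$. On this ball $r\le3r(x)/2$, and so $\theta\ge(1+b/M)^d$. Since $(W+b)/(1+b/M)\le\max\{W,M\}$, Lemma~\ref{lem:var}(b) and \eqref{eq:scales} give
\[
t\sigma_\rho^2(x)\le N+\max\{W,M\}^d-W^d+1\le N+dLM^{d-1}+1.
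\]
Thus $\int\sigma_\rho^2\,d\xi\le|\X|N+CE$.

\paragraph{Second term.} Integrate Lemma~\ref{lem:var}(a), with $u=t$, against $\theta1_Y$. Fubini's theorem, the identity $\int\check q_t^{\,2}=W^d$, and \eqref{eq:scales}--\eqref{eq:mass} give
\[
\int\sigma_\rho^2\,d\rho\ge N\int_Y\theta-CW^d\int_Y(\theta-1)\ge N\int_Y\theta-CE.
\]

\paragraph{Third term.} We claim that $F(\rho)\le S\int_Y\theta+CE$. Let $Y'=\{x:\dist(x,\R^d\setminus\X)>r_0\}$. By Lemma~\ref{lem:domain}, the layer $Y\setminus Y'$ meets at most $Cr_0^{1-d}$ cubes $Q$ of a grid of side $r_0$. Let $\rho_Q=1_{Q\setminus Y'}\rho$. Split the inner integral in $F(\rho)=\int_0^1\int\sigma^2_{y\rho}\,d\rho\,dy$, and use the monotonicity of $\sigma^2$ on each part:
\begin{equation}\label{eq:split}
F(\rho)\le\int_{Y'}\theta(x)\int_0^t\sigma^2_{u1_\X}(x)\,du\,dx+\sum_QF(\rho_Q).
\end{equation}
Below, integrals from $1$ to $t$ are taken to be zero if $t<1$.

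For $x\in Y'$, we have $\B(x,r(x))\subset\X$, and $b=c_dL/r(x)$ lies in $[1,c_dM]$. By H\"older's inequality, $\int_1^tW(u)^{d-1}du/u\le G^{1-1/d}L^{1/d}\le LM^{d-1}$. Use $\sigma^2\le1$ for $u\le1$, and Lemma~\ref{lem:var}(b) with $\theta=1$ for $u>1$. This gives
\[
\int_0^t\sigma^2_{u1_\X}(x)\,du\le S+2+C\int_1^t\big(bW(u)^{d-1}+b^d\big)\frac{du}u\le S+\frac{CL^2M^{d-1}}{r(x)}.
\]
By \eqref{eq:mass}, the first part of \eqref{eq:split} is at most $S\int_{Y'}\theta+CE$.

Now fix a cube $Q$ with center $x_Q$, and let $m_Q=\|\rho_Q\|/t\le Cr_0^d$. Put $\zeta_u=u\rho_Q/t$, so that $F(\rho_Q)=\int_0^tF_q(\zeta_u)\,du/u$. For $u\le1$, we use $F_q(\zeta_u)\le m_Qu$.

For $1<u\le t$, the set $\{us>1\}$ is empty or is a centered ball of volume at most $4W(u)^d$. For $\omega$ in this set and $x\in Q$, we therefore have $|2\pi\omega\cdot(x-x_Q)|\le\beta:=Cr_0W(u)$. Let $p=\lceil e^2\beta+L\rceil$. For such $\omega$, the function $e_\omega(x)=e^{2\pi i\omega\cdot(x-x_Q)}$ differs on $Q$ from its Taylor polynomial of degree $p-1$ by at most $\beta^p/p!\le e^{-L}$.

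Let $\Pi$ be the orthogonal projection of the complex space $L^2(\zeta_u)$ onto the polynomials of degree less than $p$. We have $K_{\zeta_u}=\int s(\omega)\,e_\omega e_\omega^*\,d\omega$, and $q(K_{\zeta_u})$ is dominated by both $I$ and $K_{\zeta_u}$. Hence
\[
F_q(\zeta_u)\le\tr\Pi+\tr\big((I-\Pi)K_{\zeta_u}\big)\le p^d+m_Que^{-2L}+m_Q\int_{\{us\le1\}}us.
\]
For $y\le1$ we have $y\le q(y)+2q(y)^2$, so the last integral is at most $N(u)+2W(u)^d$. It follows that
\[
F_q(\zeta_u)\le m_QN(u)+C\big(L^d+r_0^dW(u)^d\big).
\]
Integrating, and using $r_0^dG\le L^{d+1}$, gives $F(\rho_Q)\le m_QS+CL^{d+1}$. Since $\sum_Qm_Q=\int_{Y\setminus Y'}\theta$ and $r_0^{1-d}L^{d+1}=L^2M^{d-1}$, the claim follows.

\paragraph{Combining the terms.} The three bounds give $F(\xi)\le|\X|N+G\int_Y\theta+CE$. By \eqref{eq:scales} and \eqref{eq:mass}, $G\int_Y\theta\le|\X|G+CE$. This proves \eqref{eq:goal}.

Suppose now that $\log(1/s(\omega))=o(\|\omega\|)$. For every $a>0$ and all large $T$, we then have $s\ge T^{-1/2}$ on $\B(0,a\log T)$. So $y=\Sz_T/L^{d+1}\to\infty$, and the relative error $Cy^{-1/d}\log(e+y)+C/y$ tends to zero.\qed

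\paragraph{Corollary~\ref{cor:matern}.} Constants may now depend on $k$ and $\tau$. The Mat\'ern spectral density is of order $(1+\|\omega\|)^{-2\nu-d}$. With $w=T^{1/(2\nu+d)}$, the quantities $\Sz_T$, $\gamma_T$ and $\Gamma_T$ are therefore all $\Theta(w^d)$. The upper bound follows from Theorem~\ref{thm:szego}.

For $u\in[t/2,t]$, we have $\check q_u(0)=N(u)=\Omega(w^d)$. Since $2\nu>1$, we also have $\|\nabla\check q_u\|_\infty\le2\pi\int\|\omega\|q_u=\O(w^{d+1})$. Hence $\check q_u(z)\ge cw^d$ for $\|z\|\le c/w$, for some $c>0$.

The function $\Delta(z)=|\{x\in\X:x+z\notin\X\}|$ is subadditive, and it equals $|\X|$ when $\|z\|>\operatorname{diam}\X$. Thus $\Delta(z)\ge|\X|\,\|z\|/(\operatorname{diam}\X+\|z\|)$. By \eqref{eq:szlow},
\[
2(\Gamma_T-\Sz_T)\ge c^2w^{2d}\log2\int_{\|z\|\le c/w}\Delta(z)\,dz=\Omega(w^{d-1}).
\]
Finally, Theorem~\ref{thm:main} gives $\Gamma_T-\gamma_T\le2\gamma_T\Gamma_T/T=\O(w^{d-2\nu})=o(w^{d-1})$.\qed

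\section{(Proof of Proposition~\ref{prop:sharp})}\label{app:sharp}

(a) Choose continuous functions $b_j:[0,1]\to[0,1]$, $j\ge1$, with disjoint supports, $\max b_j=1$ and $\int b_j^2\le e^{-j}$. The series $k(x,x')=\sum_jb_j(x)b_j(x')/\log(j+2)$ converges uniformly, and $\lambda_m\le e^{-m}$. Sampling the first $T$ peaks gives a diagonal Gram matrix with entries at least $1/\log(T+2)$.

(b) Let $\alpha=d/(2\nu+d)$. By \eqref{eq:goal}, there is a constant $c$, depending only on $k$, with the following property. For each regular set $U$ and all sufficiently large $n$, every design on $U$ of mass at most $n$ has $F\le c|U|^{1-\alpha}n^\alpha$.

Given $\epsilon>0$, singularity provides a finite union $U$ of closed cubes with $|U|\le\epsilon$ and $\mu(U)\ge1-\epsilon$. Let $Q\supset\X$ be a cube. By Lemma~\ref{lem:basic}(b), for large $n$,
\[
F(n\mu)\le F(n1_U\mu)+F(n1_{\X\setminus U}\mu)\le c\big(\epsilon^{1-\alpha}+|Q|^{1-\alpha}\epsilon^\alpha\big)n^\alpha.
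\]
Thus $\Gamma_T(\mu)=o(T^\alpha)$. On the other hand, $\gamma_T=\Omega(T^\alpha)$ by \eqref{eq:szlow} and Theorem~\ref{thm:main}.

(c) Let $\kappa(z)=\prod_i\cos(\pi z_i/2)$, $\tau=1$ and $T=2^d$. The vertices of the cube have Gram matrix $I$, so $2\gamma_T\ge2^d\log2$. In one dimension the nonzero eigenvalues are $(1\pm2/\pi)/2$. In dimension $d$ they are the $d$-fold products of these. Since $\log(1+y)\le\sqrt y$,
\[
2\Gamma_T\le\big(\sqrt{1+2/\pi}+\sqrt{1-2/\pi}\big)^d\le1.883^d,
\]
and $2/1.883>1.06$.

(d) Let $\tau=1$, and let $s(\omega)=60/(900+4\pi^2\omega^2)$ be the spectral density of $e^{-30|z|}$. Then $\int\log(1+ts)\sim c\sqrt t$ for some $c>0$. Let $\kappa$ be the $\frac23$-periodic function that equals $e^{-30|z|}$ on $[-\frac13,\frac13]$. Its Fourier coefficients are
\[
\tfrac32\,s(3j/2)\big(1-(-1)^je^{-10}\big)>0,\qquad j\in\mathbb Z.
\]
So Assumption~\ref{a:stat} holds, and these coefficients are the eigenvalues under the uniform measure on $[0,\frac23]$. The lower bound of Theorem~\ref{thm:main} and an integral comparison give, for large $T$,
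\[
2\gamma_T\ge(1-o(1))\,\tfrac23c\sqrt{\tfrac32(1-e^{-10})T}\ge0.816\,c\sqrt T.
\]
By periodicity, the designs $T1_{[0,1]}$ and $2T1_{[0,1/3]}+T1_{[1/3,2/3]}$ have the same operator $\Sigma$. On each of the two short intervals, the kernel coincides with $e^{-30|x-x'|}$. Lemma~\ref{lem:basic}(b) and \eqref{eq:goal} therefore give, for large $T$,
\[
2\Gamma_T\le(1+o(1))\,\tfrac13(\sqrt2+1)c\sqrt T\le0.805\,c\sqrt T.
\]
Hence $\liminf\gamma_T/\Gamma_T>1$.\qed

\end{document}
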